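# A Short Consistency Proof for Reservoir Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Reservoir Conformal Prediction (ResCP) builds prediction intervals from past residuals, weighted by a softmax of similarities between reservoir states. Its guarantee rests on a theorem of Neglia et al. (2025), which asserts that the weighted empirical distribution function is uniformly consistent. We replace their variance and mixing computation by a short deterministic inequality and the ergodic theorem. Read literally, the theorem is false, so we prove it with two corrections. "Slow" cooling must mean slow relative to the process, and the query must be a continuity point of the conditional law. Counterexamples show that neither correction can be dropped. For cosine similarity, continuity is unnecessary at almost every query.

## 1 Introduction

Forecast errors are dependent and vary with the recent dynamics of the series. Conformal methods for time series therefore often give more weight to residuals observed in situations resembling the present one. ResCP (Neglia et al., 2025) measures this resemblance through the states of an untrained recurrent network.

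The main theorem of that paper, Theorem 3.6, claims consistency when the weights localize and their effective sample size diverges. Its proof expands a variance, applies a covariance inequality for mixing sequences, and estimates short and long lags separately. The argument has three gaps. It treats the random weights as constants. It applies the covariance inequality to variables that depend on the whole past. Finally, it infers continuity in the state from continuity in the input history.

Our proof uses the fact that *the weights increase with the similarity score*. The estimator is therefore a mixture of plain averages over nested neighborhoods of the query. Large neighborhoods give accurate averages by the ergodic theorem, and small ones carry little weight by Cauchy–Schwarz.

Our contributions are the following.

- We give a short proof of the corrected theorem, for any similarity score, using only ergodicity. Under the extra hypothesis that makes the original variance computation valid, we recover the printed sample-size condition exactly.
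- We remove the continuity requirement at almost every query for cosine similarity, the score used in the ResCP experiments.
- We show that the literal statement cannot be proved. It fails for a tanh reservoir driven by the residuals.

## 2 Background and related work

A point forecaster has residuals $r_t=y_t-\hat y_t$. Fix a horizon $H\ge1$ and write $R_s=r_{s+H}$. We use $|\cdot|$ for the Euclidean norm and $\|g\|=\sup_r|g(r)|$ for functions on $\mathbb R$. CDF stands for cumulative distribution function.

### 2.1 Conformal prediction in time series forecasting

Two later works analyze similar estimators. Heurich et al. (2026) take the bound on the stochastic error as an assumption. They also warn that retrieved neighbors may cluster in time, so that mixing alone does not supply this bound. Proposition 4.1 turns that warning into a counterexample. Han and Lin (2026), closest to our approach, study unweighted neighborhoods. They assume uniform concentration over these and verify it through VC theory under $\beta$-mixing. We prove the required control directly and transfer it to softmax weights.

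**Origin of the tools.** Decomposing weights into level sets is Abel summation. Nadaraya (1965) used integration by parts in the same way to reduce kernel estimation to an empirical CDF. Lemma A.2 is the classical Glivenko–Cantelli argument. The split into a stochastic term and a bias term, and the bound on the latter, follow Neglia et al. The use of differentiation of measures to avoid continuity follows Devroye (1981). Our counterexamples are in the tradition of Ryabko (1988), Györfi and Lugosi (1992), and Györfi et al. (1998).

### 2.2 Echo state networks

An echo state network (ESN) maps inputs $x_t$, by default $x_t=r_t$, to states

$$h_t=(1-l)h_{t-1}+l\,\sigma(W_xx_t+W_hh_{t-1}+b)\in\mathbb R^{D_h}.$$

If it forgets its initial condition, then $h_t=\mathrm{ESN}(x_{\le t})$ is a fixed function of the input history. Histories range over a set on which, for a given $\gamma\in(0,1)$,

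$$d_{\rm fm}(x_{\le t},x'_{\le t})=\sum_{k\ge1}\gamma^k|x_{t-k+1}-x'_{t-k+1}|$$

is a finite metric.

## 3 Reservoir Conformal Prediction

### 3.1 The estimator

Fix a query $h\in\mathbb R^{D_h}$, a measurable real-valued similarity, and deterministic temperatures $\tau_n>0$. From the pairs $(h_s,R_s)$, $1\le s\le n$, ResCP computes

$$z_s=\mathrm{Sim}(h,h_s),\qquad w_s=\frac{e^{z_s/\tau_n}}{\sum_{j=1}^n e^{z_j/\tau_n}},\qquad \widehat F_n(r\mid h)=\sum_{s=1}^n w_s\mathbf 1\{R_s\le r\}.$$

With $\widehat Q_p=\inf\{r:\widehat F_n(r\mid h)\ge p\}$, the prediction interval is the point forecast plus

$$I_n=[\widehat Q_\beta,\widehat Q_{1-\alpha+\beta}].$$

Here $\alpha\in(0,1)$, and $\beta\in[0,\alpha]$ may depend on the data.

#### 3.1.1 Theoretical analysis

We restate the hypotheses of Neglia et al. with their numbering.

**Assumption 3.1 (Mixing).** The process $(x_t,R_t)_{t\in\mathbb Z}$ is stationary and strongly mixing.

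**Assumption 3.2 (Stable reservoir).** The map $\mathrm{ESN}$ is well defined and Lipschitz for $d_{\rm fm}$.

Strong mixing implies ergodicity, which passes to $(h_t,R_t)$ because the state is a fixed measurable function of the past. This is all we use from these two assumptions.

**Assumption 3.3 (Continuity in the history).** The conditional CDF of $R_t$ given $x_{\le t}$ is continuous from $d_{\rm fm}$ to $\|\cdot\|$.

**Definition 3.4 (Effective sample size).** Set $m_n=1/\sum_{s=1}^n w_s^2$.

**Assumption 3.5 (Weights).**

(i) The temperature decreases slowly, so that $m_n\to\infty$.

(ii) For each $\delta>0$, $\ W_n(\delta):=\sum_{s:|h_s-h|\ge\delta}w_s\to0$ in probability.

Fix a regular version $F(r\mid h')$ of $\mathbb P(R_0\le r\mid h_0=h')$. The printed theorem says that these assumptions imply, at every query,

$$\big\|\widehat F_n(\cdot\mid h)-F(\cdot\mid h)\big\|\xrightarrow{\ \mathbb P\ }0.\tag{1}$$

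Call $h$ a *continuity point* if

$$\omega(\delta):=\sup_{|h'-h|<\delta}\|F(\cdot\mid h')-F(\cdot\mid h)\|\to0\quad\text{as }\delta\downarrow0.$$

Lemma A.1 of Neglia et al. asserts this for every $h$, but Proposition 4.2 below refutes that lemma. Finally, put

$$Y_s(r)=\mathbf 1\{R_s\le r\}-F(r\mid h_s).$$

**Theorem 3.6 (Consistency).** *Let Assumptions 3.1 and 3.2 hold, and let $h$ be a continuity point. There is a deterministic sequence $1\le d_n=o(n)$ such that (1) holds for every temperature schedule satisfying Assumption 3.5(ii) and*

$$m_n/d_n\xrightarrow{\ \mathbb P\ }\infty.\tag{2}$$

*Moreover:*

*(a) If the scores lie in an interval of length $c>0$, then (2) holds whenever $\tau_n\ge 2c/\log(n/d_n)$ for large $n$. This lower bound tends to zero.*

*(b) One can take $d_n=1$ if, for some sequence $\rho(k)\downarrow0$, almost surely*

$$\big|\mathbb E[Y_s(r)Y_t(r)\mid (h_j)_{j\in\mathbb Z}]\big|\le\rho(|s-t|)\quad\text{for all }s,t,r.$$

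The proof is in Appendix A. Part (a) gives "slowly" a precise meaning. It applies to cosine similarity and to dot products of tanh states. The hypothesis in (b) is what allows the weights to be frozen in the original variance computation. It holds, for example, if the pairs $(h_s,R_s)$ are i.i.d.

As in the original proof, coverage at $h$ means the probability that $F(\cdot\mid h)$ assigns to $I_n$.

**Corollary 3.7 (Asymptotic conditional coverage).** *Whenever (1) holds, coverage at $h$ is at least $1-\alpha-o_{\mathbb P}(1)$. If $F(\cdot\mid h)$ has no atoms, coverage tends to $1-\alpha$ in probability.*

The printed corollary omits the condition on atoms. Some such condition is needed, since $r_t\equiv0$ gives coverage $1$.

The next result complements the theorem and is not used in its proof.

**Proposition 3.8 (Almost every query).** *Let Assumptions 3.1–3.3 hold, with cosine similarity and $h_0\ne0$ almost surely. There is a sequence $\tau_n^*\to0$ with the following property. For almost every $h$ under the law of $h_0$, (1) holds for every schedule with $\tau_n^*\le\tau_n\to0$ that satisfies Assumption 3.5(ii) at $h$.*

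**Remark.** Slow cooling is compatible with localization. For $g>0$,

$$\sum_{s:z_s\le a}w_s\le\frac{n\,e^{-g/\tau_n}}{\#\{s\le n:z_s\ge a+g\}}.\tag{3}$$

If $\mathbb P(z_0\ge a+g)>0$, the ergodic theorem makes this vanish for every $\tau_n\to0$. So (ii) holds provided that, for each $\delta$, the states outside the $\delta$-ball score at most some such $a$.

## 4 Counterexamples

**Setup.** Both examples use $H=1$, $x_t=r_t$, cosine similarity, and the ESN

$$h_t=(\tanh r_t,\tanh1).$$

The query is $h=(1,\tanh1)$, which will lie in the support of the state law. The constructions are in Appendix C.

### 4.1 Results

**Proposition 4.1 (No schedule works for every process).** *For every schedule $\tau_n\to0$ there is a process satisfying Assumptions 3.1–3.3 and 3.5(ii), with $h$ a continuity point, such that $\widehat F_n(0\mid h)$ does not converge in probability to any constant.*

Cosine scores give $m_n\ge ne^{-2/\tau_n}$ on every sample. With $\tau_n=4/\log(n+1)$ we have $m_n\ge n/\sqrt{n+1}$, so all the printed assumptions hold while (1) fails.

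By cooling more slowly, we can arrange $m_n/b_n\to\infty$ for any prescribed positive $b_n=o(n)$. Thus the sequence $d_n$ in Theorem 3.6 must depend on the process, and the bound $d_n=o(n)$ cannot be improved in general.

**Proposition 4.2 (Some queries must be excluded).** *There is a process satisfying Assumptions 3.1–3.3 with the following property. For every $\tau_n^*\to0$, some schedule satisfying Assumption 3.5 has $\tau_n\ge\tau_n^*$ for large $n$, and yet $\widehat F_n(0\mid h)$ does not converge in probability.*

Neither failure can be repaired by choosing another version of $F(\cdot\mid h)$.

## 5 Conclusion and future work

Consistency of ResCP follows from monotonicity of the weights, Cauchy–Schwarz and the ergodic theorem, once the statement is corrected. Our counterexamples concern a single query, which suffices against a claim about all queries. We have not decided whether $m_n\to\infty$ is enough at almost every query. Like the original proof, ours holds the query fixed. Queries that move with the calibration sample are left for future work.

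## References

- L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* 9:1310–1319, 1981.
- L. Györfi and G. Lugosi. Kernel density estimation from ergodic sample is not universally consistent. *Comput. Statist. Data Anal.* 14:437–442, 1992.
- L. Györfi, G. Morvai and S. Yakowitz. Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* 44:886–892, 1998.
- R. Han and L.-H. Lin. State-matched sequence conformal prediction. arXiv:2610.19484, 2026.
- M. Heurich, M. Granz and T. Landgraf. RareCP: Regime-aware retrieval for efficient conformal prediction. arXiv:2605.08857, 2026.
- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, 1995.
- E. A. Nadaraya. On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* 10:186–190, 1965.
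- R. Neglia, A. Cini, M. M. Bronstein and F. M. Bianchi. ResCP: Reservoir conformal prediction for time series forecasting. arXiv:2510.05060, 2025.
- B. Ya. Ryabko. Prediction of random sequences and universal coding. *Probl. Inform. Transm.* 24:87–96, 1988.

# Appendix

## A Proofs of consistency and coverage

We use the mean ergodic theorem: averages of a bounded measurable function along a stationary ergodic sequence converge in $L^1$ to its expectation.

A *neighborhood* is a set of the form $\{1\le s\le n:z_s>a\}$. Neighborhoods are nested.

**Lemma A.1 (Level sets).** *Let $Y_1,\dots,Y_n$ have norm at most $1$ in any normed space, and let $\epsilon>0$. Call a neighborhood $A$ bad if $\|\sum_{s\in A}Y_s\|>\epsilon\,\#A$. Let $B$ be the largest bad neighborhood, or the empty set if none exists. Then*

$$\Big\|\sum_s w_sY_s\Big\|\le\epsilon+\sqrt{\#B/m_n}.$$

*Proof.* For $v>0$, the set $A_v=\{s:w_s>v\}$ is a neighborhood, and it lies in $B$ if it is bad. Since $w_s=\int_0^\infty\mathbf 1\{s\in A_v\}\,dv$,

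$$\Big\|\sum_s w_sY_s\Big\|\le\int_0^\infty\Big\|\sum_{s\in A_v}Y_s\Big\|\,dv\le\int_0^\infty\big(\epsilon\,\#A_v+\#(A_v\cap B)\big)\,dv=\epsilon+\sum_{s\in B}w_s.$$

Apply Cauchy–Schwarz to the last sum. ∎

**Lemma A.2 (Glivenko–Cantelli).** *Under Assumptions 3.1 and 3.2, the maximum $D_n$ of $\|\sum_{s\in A}Y_s\|$ over all neighborhoods $A$ satisfies $\mathbb ED_n=o(n)$.*

*Proof.* Let $P$ be the law of $(z_0,R_0)$, and set

$$P_n=\frac1n\sum_s\delta_{z_s}\otimes\delta_{R_s},\qquad P_n'=\frac1n\sum_s\delta_{z_s}\otimes F(dr\mid h_s).$$

By the ergodic theorem, both converge to $P$ in $L^1$ on each Borel set. Also, $D_n/n=\sup_Q|P_n(Q)-P_n'(Q)|$ over quadrants $Q=(a,\infty)\times(-\infty,r]$.

Given $\eta>0$, cut each axis at finitely many quantiles so that each remaining open interval has marginal probability at most $\eta$. Round the sides of $Q$ inward and outward to these cuts, allowing open or closed ends. This gives $Q^-\subseteq Q\subseteq Q^+$ from a fixed finite family, with $P(Q^+\setminus Q^-)\le2\eta$. Hence

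$$D_n/n\le2\eta+\max_S|P_n(S)-P(S)|+\max_S|P_n'(S)-P(S)|,$$

where $S$ ranges over that family. Therefore $\limsup_n\mathbb ED_n/n\le2\eta$. ∎

**Proof of Theorem 3.6.** Take $d_n=1+\mathbb ED_n$. We have

$$\widehat F_n(\cdot\mid h)-F(\cdot\mid h)=\sum_sw_sY_s+\sum_sw_s\big(F(\cdot\mid h_s)-F(\cdot\mid h)\big).$$

Apply Lemma A.1 to the first sum, noting that $\#B\le D_n/\epsilon$. Split the second according to whether $|h_s-h|<\delta$. This gives

$$\big\|\widehat F_n(\cdot\mid h)-F(\cdot\mid h)\big\|\le\epsilon+\sqrt{\frac{D_n}{\epsilon\,m_n}}+\omega(\delta)+W_n(\delta).$$

Since $\mathbb E(D_n/d_n)\le1$, condition (2) gives $D_n/m_n\to0$ in probability. The last term vanishes by (ii). Letting $\epsilon,\delta\downarrow0$ proves (1).

*Part (a).* We have $1/m_n\le\max_sw_s\le e^{c/\tau_n}/n$. For the stated temperatures, this yields $m_n/d_n\ge\sqrt{n/d_n}\to\infty$.

*Part (b).* Work conditionally on all the states, which fixes the weights and neighborhoods. The average $\bar Y$ of the $Y_s$ over any $k$ indices satisfies

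$$\mathbb E\,\bar Y(r)^2\le v_k:=\frac2k\sum_{j=0}^{k-1}\rho(j)\longrightarrow0,$$

and the same bound holds for left limits. Now $\bar Y$ is an empirical CDF minus a fixed CDF. Bracketing at the $j/M$-quantiles of the latter, $1\le j<M$, gives

$$\mathbb E\|\bar Y\|\le1/M+2M\sqrt{v_k}.$$

Take $M>2/\epsilon$ and apply Lemma A.1 with the norm $\mathbb E\|\cdot\|$. Then $\#B$ is bounded by a constant depending only on $\epsilon$ and $\rho$. Thus $m_n\to\infty$ forces $\|\sum_sw_sY_s\|\to0$ in probability. The bias bound is unchanged. ∎

**Proof of Corollary 3.7.** Let $e_n$ be the norm in (1). From $\widehat F_n(\widehat Q_p-\mid h)\le p\le\widehat F_n(\widehat Q_p\mid h)$ we get

$$F(\widehat Q_p-\mid h)\le p+e_n,\qquad F(\widehat Q_p\mid h)\ge p-e_n.$$

So coverage is at least $1-\alpha-2e_n$. Without atoms the two left-hand sides agree, and coverage is also at most $1-\alpha+2e_n$. ∎

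## B Proof of Proposition 3.8

We use the differentiation theorem for measures (Mattila, 1995, Corollary 2.14). For a finite Borel measure $\nu$ on $\mathbb R^d$ and a bounded measurable $g$, the $\nu$-averages of $g$ over balls centered at $u$ tend to $g(u)$ as the radius shrinks, for $\nu$-almost every $u$.

**A countable family of tests.** The history space embeds isometrically in a weighted $\ell^1$ space, so it is separable. Let $T$ consist of the rationals and the atoms of the conditional laws at a countable dense set of histories. By Assumption 3.3, $T$ contains the atoms at every history. For almost every $h$, $F(\cdot\mid h)$ is a mixture of these laws, so its atoms also lie in $T$.

Put $\phi(h')=|h'|/(1+|h'|)$. Let $\mathcal F$ be the following countable family of functions of $(h',R)$:

$$1,\qquad \phi,\qquad \phi^2,\qquad \mathbf 1\{R\le r\},\qquad \mathbf 1\{R<r\}\qquad(r\in T).$$

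**Choice of $\tau_n^*$.** Write $U_s=h_s/|h_s|$, $u=h/|h|$ and $f_s=f(h_s,R_s)$. For $f\in\mathcal F$, set

$$M_n^f(\theta)=\frac1n\sum_se^{\langle\theta,U_s\rangle}f_s,\qquad M^f=\mathbb EM_n^f.$$

These functions are $e^j$-Lipschitz on $\{|\theta|\le j\}$. The ergodic theorem therefore gives $M_n^f\to M^f$ uniformly there, in probability. Choose increasing $N_j$ such that, for $n\ge N_j$ and the first $j$ members of $\mathcal F$,

$$\mathbb P\Big(e^j\sup_{|\theta|\le j}|M_n^f(\theta)-M^f(\theta)|>1/j\Big)<1/j.$$

Put $\tau_n^*=1/j$ for $N_j\le n<N_{j+1}$. Since $M^1(\theta)\ge e^{-|\theta|}$, every schedule with $\tau_n\ge\tau_n^*$ satisfies

$$\sum_sw_sf_s-\frac{M^f(u/\tau_n)}{M^1(u/\tau_n)}\xrightarrow{\ \mathbb P\ }0.$$

**The limit.** By the level-set decomposition, the last ratio is an average of $\mathbb E[f_0\mid z_0>a]$ over $a<1$. The averaging density is proportional to $e^{a/\tau_n}\mathbb P(z_0>a)$. If $u$ is in the support of $U_0$, this density concentrates at $1$ as $\tau_n\to0$. Moreover, $z_0>a$ means exactly that $|U_0-u|<\sqrt{2-2a}$.

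Let $\kappa_u$ be the conditional law of $h_0$ given $U_0=u$. For almost every $u$ and all $f\in\mathcal F$, the differentiation theorem gives

$$\sum_sw_sf_s\xrightarrow{\ \mathbb P\ }\iint f(h',r)\,F(dr\mid h')\,\kappa_u(dh').\tag{4}$$

By (ii), the limits for $\phi$ and $\phi^2$ are $\phi(h)$ and $\phi(h)^2$. Hence $\phi=\phi(h)$ holds $\kappa_u$-almost surely. Since $\kappa_u$ is carried by the ray through $u$, it equals $\delta_h$.

Thus (4) gives convergence of $\widehat F_n(\cdot\mid h)$ and its left limits to those of $F(\cdot\mid h)$ at every point of $T$. As $T$ is dense and contains all atoms, finitely many of its points cut $\mathbb R$ into open intervals of arbitrarily small $F(\cdot\mid h)$-mass. Monotonicity yields (1). ∎

## C Proofs for the counterexamples

In both examples, the residual sequence is a stationary concatenation of i.i.d. words over the integers. The pairs $(r_t,r_{t+1})$ form an irreducible, aperiodic, positive recurrent Markov chain.

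**Checking the assumptions.**

- For such a chain, with transition matrix $\Pi$ and stationary law $\pi$, the Markov convergence theorem gives $\sum_i\pi_i\|\Pi^k(i,\cdot)-\pi\|_{\rm TV}\to0$. This sum bounds the strong mixing coefficient, so Assumption 3.1 holds.
- Assumption 3.2 holds with constant $1/\gamma$.
- Integer histories at distance less than $\gamma^2$ share their last two entries. This gives Assumption 3.3, even with uniform continuity.
- The score is $\zeta(r_s)$ for a strictly increasing function $\zeta$. As $r_s\to\infty$, the score tends to $1$ and $h_s\to h$. The residuals will be unbounded above, so (3) gives Assumption 3.5(ii) for every $\tau_n\to0$.

**Proof of Proposition 4.1.** For $k\ge2$, let $g_k=\zeta(k)-\zeta(k-1)$. Choose integers with

$$n_2\ge32,\qquad n_{k+1}\ge2n_k,\qquad e^{-g_k/\tau_{n_k}}\le4^{-k}.$$

Put $q_k=2^{k+2}/n_k$. This sequence is nonincreasing and at most $1/2$.

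Each word has a label $K\in\{0,2,3,\dots\}$, with $\mathbb P(K\ge k)=4/n_k$ for $k\ge2$. If $K=0$, the word is the single symbol $0$. Otherwise it is

$$\underbrace{K,\xi,\ K,\xi,\ \dots,\ K,\xi}_{L\text{ pairs}},\ 0.$$

Here $L\ge1$ is geometric with mean $1/q_K$, and $\xi$ is an independent fair sign. Because $L$ is geometric, the pair process is Markov. The mean word length is at most $1+2\sum_{k\ge2}2^{-k}=2$. The chain is therefore positive recurrent, and $\mathbb P(r_0=0)\ge1/2$.

Given $r_t=k\ge2$, the next residual is a fair sign, by symmetry. We can thus take $F(\cdot\mid h')$ constant near $h$, making $h$ a continuity point.

Now fix $k$, set $n=n_k$, and condition on $r_0=0$. Call a word *high* if $K\ge k$, and consider the first high word after time $0$.

1. Its index has mean $n/4$. By Wald's identity, its ending time has mean at most $n/2$. It therefore ends by time $n$ with probability at least $1/2$.
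2. It has $L>1/(4q_k)=n2^{-k-4}$ with probability at least $3/4$.
3. Independently of these events, none of the next $n$ words is high with probability $(1-4/n)^n\ge e^{-5}$.

All three events occur together with $r_0=0$ with probability at least $e^{-5}/8$. On this intersection, (3) bounds the weight of $\{s:r_s<k\}$ by $2^{4-k}$. Every other index belongs to the single high word and has $R_s=\xi$.

The intersection is independent of this sign. So $\widehat F_{n_k}(0\mid h)$ is within $2^{4-k}$ of each of $0$ and $1$ with probability at least $e^{-5}/16$. It cannot converge in probability to a constant. ∎

**Proof of Proposition 4.2.** Choose integers $2\le k_1<k_2<\cdots$ such that $t_j=1-\zeta(k_j)$ satisfies

$$e^{-t_{j-1}/t_j}\le100^{-j-1}\qquad(j\ge2).$$

For each $j\ge1$, use the word $k_j,(-1)^j,0$ with probability $100^{-j}$. Otherwise use the word $0$. The mean word length is below $2$, so $\mathbb P(r_0=k_j)=c\,100^{-j}$ for a constant $c\ge1/2$. The conditional laws at the corresponding states alternate between $\delta_{-1}$ and $\delta_1$. No version is therefore continuous at $h$.

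At the constant temperature $t_j$, $j\ge2$, the ergodic theorem shows that the total weight of $\{s:r_s=i\}$ has a limit proportional to

$$\mathbb P(r_0=i)\,e^{-(1-\zeta(i))/t_j}.$$

In units of $c\,100^{-j}$, the value $i=k_j$ contributes $1/e$. Larger values contribute at most $1/99$ in total, and smaller ones at most $1/50$. The limiting weight of $k_j$ thus exceeds $0.9$.

Hence there is $N_j$ such that, for $n\ge N_j$ and temperature $t_j$, the estimator puts mass at least $0.9$ on $(-1)^j$ with probability at least $0.9$.

Enlarge $\tau_n^*$ to be at least $4/\log(n+1)$, so that any schedule above it has $m_n\to\infty$. Take the $N_j$ increasing so fast that $\tau_n^*\le t_{j+1}$ for $n>N_j$. Set $\tau_n=t_j$ for $N_{j-1}<n\le N_j$, with $N_0=0$. This schedule has the required properties, and $\widehat F_{N_j}(0\mid h)$ is alternately at least $0.9$ and at most $0.1$, each time with probability at least $0.9$. ∎
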